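# Asymptotic Freeness of Layerwise Jacobians during Training of Multilayer Perceptrons: The Logarithmic Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral analyses of the Jacobian and the Fisher information matrix of a deep network rest on the asymptotic freeness of weights and activation Jacobians. Collins and Hayase proved this freeness at Haar orthogonal initialization. We determine how long it survives training. Consider a multilayer perceptron of width $N$ with a smooth odd activation, trained by online stochastic gradient descent on symmetric concentrated data, with weights kept bounded in operator norm. The batch size may be as small as one, the step size may be of the largest stable order, and the weights can undergo macroscopic changes of full rank. We prove that each activation Jacobian remains asymptotically free from the rest of the network, simultaneously for all inputs and all training times up to $c\log N$. This time scale is optimal: we construct a network for which freeness fails at time $C\log N$. As an application, the logarithmic singular values of the trained Jacobian are at least as spread out, in convex order, as those given by the free convolution formula for orthogonal weights. The keys of the proof are the permutation invariance of hidden units and a dimension-free stability estimate for backpropagation.

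## 1 Introduction

The input-output Jacobian of a multilayer perceptron (MLP) with a linear output layer is
$$J=W_LD_{L-1}W_{L-1}\cdots D_1W_1 .$$
Here $W_\ell$ is a weight matrix, and the diagonal matrix $D_\ell=D_\ell(x)$ is the Jacobian of the activation at the input $x$. Pennington, Schoenholz and Ganguli [17, 18] computed the spectrum of $JJ^\top$ by treating these matrices as free. This led to the theory of dynamical isometry, which asks when all singular values of $J$ are close to one. Hayase and Karakida [9] studied the Fisher information matrix (FIM) in the same way. Collins and Hayase [6] justified both calculations for Haar orthogonal weights.

These results describe the network before its first gradient step, although their purpose is to understand training. It is therefore natural to ask whether freeness still holds once the network has learned something.

The argument of [6] rotates each weight matrix around one hidden vector and then discards one dimension. After training on $N$ or more samples, there is no such rotation left. The trained weights are dependent, are not orthogonally invariant, and have no explicit law. In fact, one gradient step can destroy the freeness *among the weights* (Example 4.5). We show that the freeness *between the activation Jacobians and the weights* lasts much longer, and we find its lifetime.

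### 1.1 Main Results

Consider online stochastic gradient descent (SGD) with step size $\eta$ and batch size $B$, where $\eta\lesssim\min(1,B/N)$. After $t$ steps, the training time is $\eta t$. The precise assumptions are in Section 2.2.

Firstly, with probability tending to one, the following holds for all $t$ with
$$\eta t\le c\log N,$$
all inputs $x\in\mathbb R^N$, and all hidden layers $\ell$ (Theorem 4.1). The matrix $D_\ell(x)$ is free, up to an error $O(N^{-1/5})$ in each moment, from all operators on the $\ell$-th layer that are composed of the trained weights and the other activation Jacobians. The input may be a training sample or may be chosen adversarially. For $B=1$ and $\eta=1/N$, this covers $cN\log N$ updates, each of which can have operator norm of order one.

Secondly, the order $\log N$ cannot be improved. Under the same assumptions, there is a network in which $W_1W_1^\top$ and $D_1(x)$ are correlated at time $C\log N$, for a typical input $x$ (Theorem 4.4).

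Lastly, we obtain spectral consequences. Up to time $c\log N$, the spectra of the trained Jacobian and of the conditional FIM are asymptotically unchanged if each $D_\ell$ is conjugated by an independent Haar matrix (Proposition 5.1). Moreover, on the logarithmic scale, the spectral distribution of $JJ^\top$ asymptotically dominates
$$\delta_\gamma\boxtimes\mu_{D_1^2}\boxtimes\dots\boxtimes\mu_{D_{L-1}^2},\qquad \gamma=|\det(W_L\cdots W_1)|^{2/N},$$
in convex order (Theorem 5.2). So within this time the weights cannot learn to compensate for the distortion caused by the activations.

### 1.2 Related Works

Besides [6], the use of freeness at initialization was justified by Yang [23] for Gaussian weights and general architectures, and by Pastur [15] and Pastur and Slavin [16] for the Jacobian with i.i.d. weights. Yang explicitly leaves out trained weights.

In the neural tangent regime [11], in the maximal update limit with finitely many steps and samples [24], and after one gradient step with scalar output [3], large weight matrices change only by terms of small norm or small rank. Such changes are invisible to normalized traces; see also [22]. We take the output dimension to be $N$, as in [6, 9], so that the bulk spectra do move. Martin, Bach and Biroli [13] solve this proportional regime for two-layer linear networks. Our step sizes include the critical scaling of [4]. A logarithmic waiting time for the specialization of hidden units is familiar from the physics of networks with finitely many hidden units [5].

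Permutation invariance alone yields freeness with amalgamation over the diagonal [2]. Ordinary freeness is also known for flat matrices randomized by signed permutations [1]. Our criterion, Theorem 3.2, instead assumes a weak form of concentration, which we can propagate through training.

We borrow three techniques. Obtaining uniform freeness from concentration and a union bound follows Jekel and Kunnawalkam Elayavalli [12]. The martingale method for concentration along a Markov chain follows Djellout, Guillin and Wu [7]. The subharmonicity argument in Section 5 is in the spirit of Herman [10].

### 1.3 Organization of the Paper

Section 2 fixes the setting and collects the known results that we use. Section 3 contains the two keys, a freeness criterion and the stability of backpropagation. Section 4 proves the persistence and the breakdown of freeness. Section 5 gives the applications, and Section 6 discusses the scope of the results.

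## 2 Preliminaries

### 2.1 Basic Notations

Fix $L\ge2$ and $K\ge1$. The letters $C,c$ denote positive constants that depend only on $K$, $L$ and their subscripts. The width $N$ is always sufficiently large.

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a tuple of matrices, and $\|\cdot\|$ for the operator norm. The normalized trace is $\operatorname{tr}$, and $A^\circ=A-\operatorname{tr}(A)I$. The spectral distribution of $A$ is $\mu_A$, and $\odot$ is the entrywise product. For a random vector $v$ and $p\ge2$, set
$$\|v\|_p=(\mathbb E|v|^p)^{1/p},\qquad [v]_p=\Big(\sum_i\|v_i\|_p^2\Big)^{1/2}.$$
Minkowski's inequality gives $\|v\|_p\le[v]_p$. The letter $\zeta$ denotes a standard normal variable.

### 2.2 Setting of MLP and SGD

For $\theta=(W_1,\dots,W_L)\in\Theta=M_N(\mathbb R)^L$ and $x^0=x\in\mathbb R^N$, set
$$h^\ell=W_\ell x^{\ell-1}\quad(1\le\ell\le L),\qquad x^\ell=\varphi(h^\ell),\quad D_\ell=\operatorname{diag}\varphi'(h^\ell)\quad(1\le\ell<L).$$
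The output is $h^L$, and the loss of a sample $z=(x,y)$ is $\frac12|h^L-y|^2$.

Let $\Theta_K=\{\theta:\max_\ell\|W_\ell\|\le K\}$. The nearest-point projection $\Pi:\Theta\to\Theta_K$ clips singular values at $K$, and it is $1$-Lipschitz. Let $G(\theta,z)$ be the gradient of the loss, evaluated at $\Pi\theta$. We allow any set of layers to be frozen, in which case the corresponding components of $G$ are set to zero. SGD is the recursion
$$\theta_{t+1}=\theta_t-\kappa\sum_{a=1}^BG(\theta_t,z_{t,a}),\qquad \kappa=\eta/B. \tag{2.1}$$
The network at step $t$ has weights $\Pi\theta_t$. Until a singular value first exceeds $K$, this is plain SGD.

We assume the following.

- **(a)** The function $\varphi$ is odd and $C^2$, with $|\varphi'|,|\varphi''|\le K$.
- **(d1)** $\theta_0=(\sigma_{w,1}O_1,\dots,\sigma_{w,L}O_L)$, where the $O_\ell$ are independent Haar orthogonal matrices and $0<\sigma_{w,\ell}\le K$.
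- **(d2)** The samples $z_{t,a}$ are independent of $\theta_0$ and are i.i.d. copies of $\Psi(\xi)$. Here $\xi$ is a standard Gaussian vector of any dimension, and $\Psi$ is a deterministic odd $K$-Lipschitz map into $\mathbb R^{2N}$.
- **(d3)** $0<\eta\le K$ and $N^{-K}\le\kappa\le K/N$.

Condition (a) includes $\tanh$ and $\operatorname{erf}$. Condition (d2) includes centered Gaussian inputs with any bounded covariance, labelled by any odd Lipschitz teacher, with or without Gaussian noise. The upper bounds in (d3) are of the largest possible order: linear regression with standard Gaussian inputs is stable in mean square only if $\eta<2B/(B+N+1)$. The lower bound on $\kappa$ is used only for union bounds.

### 2.3 Uniform Asymptotic Freeness

Regard $W_\ell$ as a map from layer $\ell-1$ to layer $\ell$, and $W_\ell^\top$ as a map in the reverse direction. A *diagonal letter at layer $\ell$* is an arbitrary real diagonal matrix of norm at most one, regarded as a map from layer $\ell$ to itself. We call all of these matrices *letters*.

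An *$\ell$-loop* is a composable product of letters that maps layer $\ell$ to itself and contains no diagonal letter at layer $\ell$. The empty product is allowed. For example, $W_\ell W_\ell^\top$ is an $\ell$-loop, and so is $W_{\ell+1}^\top D_{\ell+1}^2W_{\ell+1}$ up to a scalar.

**Definition 2.1.** The *freeness defect of order $m$* of $\theta$ is
$$\mathfrak d_m(\theta)=\sup\big|\operatorname{tr}(A_1^\circ T_1^\circ\cdots A_k^\circ T_k^\circ)\big|. \tag{2.2}$$
The supremum is over $1\le\ell<L$, $k\ge1$, $\ell$-loops $A_s$ and diagonal letters $T_s$, with at most $m$ letters in total.

Suppose that $\mathfrak d_m\to0$ for every $m$. By traciality, centered alternating products of odd length then also have vanishing traces. Hence the $\ell$-loops are asymptotically free from the diagonal matrices. Since (2.2) is a supremum over all diagonal letters, this applies to the $D_\ell(x)$ for all $x$ at once.

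On $\Theta_K$, each trace in (2.2) is a $C_mN^{-1/2}$-Lipschitz function of $\theta$. Therefore
$$|\mathfrak d_m(\theta)-\mathfrak d_m(\theta')|\le C_mN^{-1/2}|\theta-\theta'|\qquad(\theta,\theta'\in\Theta_K). \tag{2.3}$$

### 2.4 Concentration and Haar Distributed Matrices

**Definition 2.2.** A random $\theta\in\Theta_K$ is *$\sigma$-concentrated on an event $\mathcal E$* if every $1$-Lipschitz $F:\Theta_K\to\mathbb R$ satisfies
$$\mathbb P\big(\mathcal E\cap\{|F(\theta)-\mathbb EF(\theta)|>\sigma u\}\big)\le2e^{-u^2}\qquad(u\ge1).$$

We use four known facts.

**(F1)** [14, Theorem 5.17]. Conditionally on the determinants of the $O_\ell$, a $1$-Lipschitz function $F$ of $(O_1,\dots,O_L)$ satisfies $\mathbb P(|F-\mathbb EF|>u)\le2e^{-(N-2)u^2/24}$. Consequently $\mathbb Ee^{s(F-\mathbb EF)}\le e^{Cs^2/N}$ for $s\in\mathbb R$.

**(F2)** [19, Chapter 2]. A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_p\le C_p\|\nabla F\|_p$ for $p\ge2$. If $F$ is $1$-Lipschitz, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{Cs^2}$.

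**(F3)** [20, Theorem 1.1]. Let $Y_a$ be independent $N\times N$ random matrices with $0\le Y_a\le RI$, and let $\mu=\|\sum_a\mathbb EY_a\|$. Then $\mathbb P(\|\sum_aY_a\|\ge u)\le N(e\mu/u)^{u/R}$ for $u\ge e\mu$.

**(F4)** [21]. Bounded families of deterministic matrices that are conjugated by independent Haar unitaries are asymptotically free from each other and from any further bounded deterministic family. Each centered alternating trace tends to zero in probability, uniformly in the deterministic matrices.

## 3 Keys to Asymptotic Freeness

### 3.1 Permutation Invariance of MLP

A permutation matrix $P$ acts on the hidden layer $\ell$ by
$$(W_\ell,W_{\ell+1})\mapsto(PW_\ell,W_{\ell+1}P^\top).$$
Let $\Gamma$ be the group generated by these maps for even permutations $P$ and $1\le\ell<L$. It acts orthogonally on $\Theta$, preserves the loss, and commutes with $\Pi$. Thus $G(\cdot,z)$ is $\Gamma$-equivariant. We use even permutations so that the law of $\theta_0$ remains invariant after conditioning on the determinants.

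The next lemma compares two diagonal entries of a product by moving one neuron to the position of another.

**Lemma 3.1.** *Let $A_1,\dots,A_k$ be real random contractions whose joint law is invariant under simultaneous conjugation by even permutation matrices. Assume that $\operatorname{tr}A_s=0$ for $s\ge2$. Let $\varepsilon\ge N^{-1/2}$, and assume that*
$$\mathbb E\big|F(A_1,\dots,A_k)-\mathbb EF(A_1,\dots,A_k)\big|\le\varepsilon \tag{3.1}$$
*for every function $F$ of $k$ contractions with $|F|\le1$ and $|F(A)-F(A')|\le\sum_s|A_s-A_s'|$. Let $T_1,\dots,T_k$ be deterministic traceless diagonal contractions, and set $M=A_1T_1A_2\cdots T_{k-1}A_k$. Then*
$$\max_i|\mathbb EM_{ii}-\mathbb E\operatorname{tr}M|\le C_k\varepsilon,\qquad|\mathbb E\operatorname{tr}(MT_k)|\le C_k\varepsilon .$$

*Proof.* The first bound implies the second, because $T_k$ is diagonal and traceless. We prove the first by induction on $k$. For $k=1$, invariance shows that $\mathbb EM_{ii}$ does not depend on $i$.

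Let $k\ge2$. For $1\le s<k$, set $R^s=A_{s+1}T_{s+1}\cdots T_{k-1}A_k$. We claim that
$$\mathbb E|R^s_{ii}|\le C_k\varepsilon. \tag{3.2}$$
If $s=k-1$, then $\operatorname{tr}R^s=0$. Otherwise
$$\operatorname{tr}R^s=\operatorname{tr}\big((A_kA_{s+1})T_{s+1}A_{s+2}\cdots A_{k-1}T_{k-1}\big).$$
The family $(A_kA_{s+1},A_{s+2},\dots,A_{k-1})$ has $k-s-1$ members and satisfies the hypotheses. So $|\mathbb E\operatorname{tr}R^s|\le C_k\varepsilon$ in both cases. The induction hypothesis for $(A_{s+1},\dots,A_k)$ now gives $|\mathbb ER^s_{ii}|\le C_k\varepsilon$. Applying (3.1) to $F=R^s_{ii}$ proves (3.2).

Take distinct indices $i,j,j'$, and let $P$ be the three-cycle on them with $Pe_i=e_j$. Let $M'$ be obtained from $M$ by replacing each $T_s$ with $T_s'=P^\top T_sP$. By invariance, $\mathbb EM_{jj}=\mathbb EM'_{ii}$. Moreover,
$$M'-M=\sum_{s=1}^{k-1}A_1T_1'\cdots T_{s-1}'A_s\,(T_s'-T_s)\,R^s,$$
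and the diagonal matrix $T_s'-T_s$ is supported on $\{i,j,j'\}$. Hence
$$|\mathbb EM_{jj}-\mathbb EM_{ii}|\le\sum_s\mathbb E|(T_s'-T_s)R^se_i|\le2\sum_s\mathbb E\big(|R^s_{ii}|+|R^s_{ji}|+|R^s_{j'i}|\big).$$
Average this over $(j,j')$. Since $|R^se_i|\le1$, the average of $|R^s_{ji}|$ over $j\ne i$ is at most $(N-1)^{-1/2}$. Together with (3.2), this proves the assertion. ∎

**Theorem 3.2.** *Let $\theta\in\Theta_K$ have a $\Gamma$-invariant law and be $\sigma$-concentrated on $\mathcal E$. Then*
$$\mathbb P\Big(\mathcal E\cap\big\{\mathfrak d_m(\theta)>C_m\big(\sigma+N^{-1/2}+\mathbb P(\mathcal E^c)\big)\big\}\Big)\le e^{-N}.$$

*Proof.* First fix one trace $F(\theta)$ in (2.2), with deterministic diagonal letters. An $\ell$-loop has no diagonal letter at layer $\ell$, so the action of $P$ on that layer sends it to its conjugate by $P$. The matrices $A_s^\circ/(2K^m)$ are traceless contractions and are $C_m$-Lipschitz in $\theta$. They therefore satisfy the hypotheses of Lemma 3.1 with $\varepsilon=C_m(\sigma+N^{-1/2}+\mathbb P(\mathcal E^c))$. We obtain $|\mathbb EF|\le C_m\varepsilon$.

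Next, treat each occurrence of a diagonal letter as a separate variable. The trace is linear in each of these variables. Thus the supremum in (2.2) is attained when all diagonal entries are $\pm1$, and it is a maximum of at most $C_m2^{mN}$ quantities $|F(\theta)|$. Each $F$ is $C_mN^{-1/2}$-Lipschitz. Apply Definition 2.2 with $u=C_m'\sqrt N$, where $C_m'$ is large, and take a union bound. Outside a subset of $\mathcal E$ of probability at most $e^{-N}$, all these functions satisfy $|F-\mathbb EF|\le C_m\sigma$. ∎

Only $\sigma\to0$ is needed, whereas Haar matrices have $\sigma\asymp N^{-1/2}$. Training will use up this margin.

**Corollary 3.3.** *Let $\theta=\mathcal T(O_1,\dots,O_L)$, where $\mathcal T$ is a $\Gamma$-equivariant $\Lambda$-Lipschitz map into $\Theta_K$ and $\Lambda\ge1$. Then $\mathfrak d_m(\theta)\le C_m\Lambda/\sqrt N$ with probability at least $1-e^{-N}$.*

*Proof.* Condition on the determinants, and combine (F1) with Theorem 3.2. ∎

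**Remark 3.4.** The order $\Lambda/\sqrt N$ is optimal. For $0<\epsilon\le1$ and $K\ge2$, let
$$\mathcal T(O_1,O_2)=(SO_1,O_2),\qquad S=\operatorname{diag}\big(1+\epsilon\tanh(\sqrt N(O_1)_{i1})\big).$$
Then $\Lambda\le2+\epsilon\sqrt N$. Testing $W_1W_1^\top=S^2$ against $\operatorname{diag}(\operatorname{sign}(O_1)_{i1})$ gives $\mathfrak d_3\ge\epsilon(2\mathbb E|\tanh\zeta|-o(1))$ in probability.

Invariance without concentration is not sufficient. For the permutation weights suggested in [6, Section 6], the matrix $W_2D_1W_2^\top$ is diagonal and commutes with $D_2$. Commuting self-adjoint variables are free only if one of them is constant.

### 3.2 Dimension-Free Stability of Backpropagation

With $B=1$, a single SGD step can expand some direction by a constant factor. The resulting Lipschitz bound after $N$ steps is $e^{CN}$, which is far too large for Corollary 3.3. We show that each *fixed* direction is nevertheless stable in mean square.

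Fix $\theta\in\Theta_K$ and one sample $z=\Psi(\xi)$. The backpropagated vectors are
$$\delta^L=h^L-y,\qquad g^\ell=W_{\ell+1}^\top\delta^{\ell+1},\qquad\delta^\ell=D_\ell g^\ell\quad(1\le\ell<L).$$
The gradient with respect to $W_\ell$ is $\delta^\ell(x^{\ell-1})^\top$.

Call a vector *regular* if it is an odd $C$-Lipschitz function of $\xi$. The vectors $x^\ell$ and $\delta^L$ are regular, while the diagonal of $D_\ell$ is an even $C$-Lipschitz function of $\xi$. A *chain* is a product of at most $2L$ matrices among the $W_\ell,W_\ell^\top,D_\ell$. Each of $x^\ell,g^\ell,\delta^\ell$ is a chain applied to a regular vector.

**Lemma 3.5.** *Let $M$ be a chain, $w$ a regular vector, $u$ a deterministic vector and $V$ a deterministic matrix. For all $p\ge2$,*
$$\text{(i) }\ [Mu]_p\le C_p|u|,\qquad\text{(ii) }\ [MVw]_p\le C_p|V|,\qquad\text{(iii) }\ \|\langle u,Mw\rangle\|_p\le C_p|u|.$$

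*Proof.* Let $v$ be a Lipschitz vector function of $\xi$, with Jacobian $\partial v$. Write $\sum'$ for the sum over the factorizations $M=M'D_\ell M''$ given by the occurrences of activation Jacobians in $M$. Differentiating such an occurrence in $\langle u,Mv\rangle$ produces a gradient of norm at most $C|(M'^\top u)\odot(M''v)|$. Hence
$$|\nabla\langle u,Mv\rangle|^2\le C|(\partial v)^\top M^\top u|^2+C{\sum}'\sum_j(M'^\top u)_j^2(M''v)_j^2 .$$
By (F2) and the inequalities of Minkowski and Hölder,
$$\|\langle u,Mv\rangle\|_p^2\le C_p\Big\{(\mathbb E\langle u,Mv\rangle)^2+\|(\partial v)^\top M^\top u\|_p^2+{\sum}'\sum_j\|(M'^\top u)_j\|_{2p}^2\|(M''v)_j\|_{2p}^2\Big\}. \tag{3.3}$$
Taking $u=e_i$ and summing over $i$ yields
$$[Mv]_p^2\le C_p\Big\{\mathbb E|v|^2+\sum_i\|(\partial v)^\top M^\top e_i\|_p^2+{\sum}'\max_j[M'e_j]_{2p}^2\,[M''v]_{2p}^2\Big\}. \tag{3.4}$$
We prove each assertion, for all $p$ at once, by induction on the number of activation Jacobians in $M$. The chains $M'$ and $M''$ contain fewer of them, and $\sum'$ is empty in the initial case.

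For (i), take $v$ constant in (3.4). The middle term vanishes, and the last term is controlled by induction.

For (ii), take $v=Vw$. Since $w$ is centered and Lipschitz, (F2) gives $\mathbb E|v|^2\le C|V|^2$. Also $|(\partial v)^\top M^\top e_i|^2\le C\sum_j(MV)_{ij}^2$. So the middle term of (3.4) is at most $C\sum_j[MVe_j]_p^2\le C_p|V|^2$ by (i). The last term is controlled by (i) and induction.

For (iii), take $v=w$ in (3.3). The mean vanishes because $Mw$ is odd. The middle term is at most $C|u|^2$. The last term is at most $\sum'[M'^\top u]_{2p}^2\max_j\|(M''w)_j\|_{2p}^2$, which is controlled by (i) and induction. ∎

Set $\bar G(\theta)=\mathbb EG(\theta,z)$.

**Lemma 3.6.** *For all $\theta,\theta'\in\Theta$,*
$$|\bar G(\theta)|^2\le CN,\qquad\mathbb E|G(\theta,z)|^2\le CN^2, \tag{3.5}$$
$$|\bar G(\theta)-\bar G(\theta')|\le C|\theta-\theta'|,\qquad\mathbb E|G(\theta,z)-G(\theta',z)|^2\le CN|\theta-\theta'|^2. \tag{3.6}$$

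*Proof.* We may assume that no layer is frozen and that $\theta,\theta'\in\Theta_K$. Apply Lemma 3.5(iii) to the rows of a deterministic matrix $V$. This gives
$$\|Vx^\ell\|_p\le C_p|V|,\qquad\|V\delta^\ell\|_p\le C_p|V|. \tag{3.7}$$
In particular $\|x^\ell\|_4,\|\delta^\ell\|_4\le C\sqrt N$, which proves the second bound in (3.5). For unit vectors $u,v$, we have $|\mathbb E\langle u,\delta^\ell\rangle\langle v,x^{\ell-1}\rangle|\le C$. So each component of $\bar G$ has bounded operator norm, which proves the first bound.

Let a dot denote the derivative in a deterministic direction $\dot\theta$ with $|\dot\theta|=1$. The vectors $\dot h^\ell$ and $\dot x^\ell$ are sums of at most $L$ terms $M\dot W_kx^{k-1}$, where $M$ is a chain. Thus $[\dot h^\ell]_p,[\dot x^\ell]_p\le C_p$ by Lemma 3.5(ii). Further, $\dot\delta^L=\dot h^L$ and
$$\dot\delta^\ell=\varphi''(h^\ell)\odot\dot h^\ell\odot g^\ell+D_\ell\dot W_{\ell+1}^\top\delta^{\ell+1}+D_\ell W_{\ell+1}^\top\dot\delta^{\ell+1}.$$
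The $L^4$ norm of the first term is at most $K[\dot h^\ell]_8\max_i\|g_i^\ell\|_8\le C$. The second term is bounded by (3.7). Downward induction gives $\|\dot\delta^\ell\|_4\le C$.

Now $\dot G_\ell=\dot\delta^\ell(x^{\ell-1})^\top+\delta^\ell(\dot x^{\ell-1})^\top$, so $\mathbb E|\dot G_\ell|^2\le CN$. If $|V|=1$, then (3.7) also gives
$$|\mathbb E\langle V,\dot G_\ell\rangle|\le\|\dot\delta^\ell\|_2\|Vx^{\ell-1}\|_2+\|V^\top\delta^\ell\|_2\|\dot x^{\ell-1}\|_2\le C.$$
Integrating along the segment from $\theta$ to $\theta'$ in the convex set $\Theta_K$ proves (3.6). ∎

For a block of samples $Z=(z_1,\dots,z_n)$, set
$$\Phi(\theta,Z)=\theta-\kappa\sum_{a=1}^nG(\theta,z_a).$$

**Lemma 3.7.** *Let $Z$ consist of $n\le N^{K+1}$ independent samples.*

1. *We have $\mathbb E|\Phi(\theta,Z)-\Phi(\theta',Z)|^2\le e^{C\kappa n}|\theta-\theta'|^2$.*
2. *For each $\theta$ there is a set $\mathcal G(\theta)$ of blocks, with $\mathbb P(Z\notin\mathcal G(\theta))\le CN^{-K-4}$, on which $\Phi(\theta,\cdot)$ is Lipschitz with constant*
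$$\lambda(n)=C\kappa N^{1/50}\sqrt{N+n}.$$

*Proof.* Split the difference in (1) into its mean and its centered part. By (3.6) and independence, the left-hand side is at most
$$\big((1+C\kappa n)^2+C\kappa^2nN\big)|\theta-\theta'|^2 .$$
Since $\kappa N\le K$, this proves (1).

For (2), let $\rho=N^{1/100}$. Let $X^\ell$ and $\Delta^\ell$ be the $N\times n$ matrices whose columns are the vectors $x^\ell$ and $\delta^\ell$ of the samples, computed at $\Pi\theta$. Define $\mathcal G(\theta)$ by the conditions
$$\|X^\ell\|,\ \|\Delta^\ell\|\le\rho\sqrt{N+n},\qquad|g_i^\ell(z_a)|\le\rho\qquad\text{for all }\ell,i,a .$$
These conditions are closed in $(\theta,Z)$.

By Lemma 3.5(iii) with $p$ large, all coordinates of $x^\ell,g^\ell,\delta^\ell$ for all samples are at most $\sqrt\rho$ in absolute value, except with probability $CN^{-K-4}$. Let $v_a$ be the columns of $X^\ell$ or of $\Delta^\ell$. Apply (F3) to $Y_a=v_av_a^\top\mathbf 1\{|v_a|^2\le\rho N\}$, with $R=\rho N$ and $u=\rho^2(N+n)$. Lemma 3.5(iii) gives $\mu\le Cn$, so the failure probability is at most $N2^{-\rho}$. This proves the probability estimate.

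Let $Z,Z'\in\mathcal G(\theta)$, and mark the quantities belonging to $Z'$ with a prime. The forward pass is $C$-Lipschitz in the sample. For each sample,
$$|\delta^\ell-\delta'^\ell|\le K\rho|h^\ell-h'^\ell|+K^2|\delta^{\ell+1}-\delta'^{\ell+1}| .$$
Hence $|X^\ell-X'^\ell|\le C|Z-Z'|$ and $|\Delta^\ell-\Delta'^\ell|\le C\rho|Z-Z'|$. The update of a trained layer is $-\kappa\Delta^\ell(X^{\ell-1})^\top$. The assertion now follows from
$$|\Delta X^\top-\Delta'X'^\top|\le|\Delta-\Delta'|\,\|X\|+\|\Delta'\|\,|X-X'| .\qquad∎$$

## 4 Asymptotic Freeness of Layerwise Jacobians during Training

### 4.1 Persistence up to Logarithmic Time

**Theorem 4.1.** *Assume (a) and (d1)–(d3). There is $c=c(K,L)>0$ such that, for every $m$ and all $N\ge N_0(K,L,m)$,*
$$\mathbb P\Big(\max_{0\le t\le c\eta^{-1}\log N}\mathfrak d_m(\Pi\theta_t)>N^{-1/5}\Big)\le N^{-1/20}.$$
*In particular, the same bound holds for plain SGD if the maximum is restricted to the steps before its first exit from $\Theta_K$.*

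Set $t_*=\lfloor c\eta^{-1}\log N\rfloor$ and $\tau=1+\eta t_*$, where $c\le1$ will be chosen at the end.

Treating the samples one at a time does not give enough concentration, because at $\kappa\asymp1/N$ the sum of $\lambda(1)^2$ over $N$ samples is not small. However, a block of $\sqrt N$ samples has essentially the same constant $\lambda$ as a single sample. We therefore compare SGD with a delayed process that processes samples in blocks. Set
$$b=\lceil\eta^{-1}N^{-1/2}\rceil,\qquad\underline t=b\lfloor t/b\rfloor,$$
and define, with the same samples as in (2.1),
$$\vartheta_0=\theta_0,\qquad\vartheta_{t+1}=\vartheta_t-\kappa\sum_{a=1}^BG(\vartheta_{\underline t},z_{t,a}).$$
In the rest of this subsection we condition on the determinants of the $O_\ell$. All bounds are uniform in their values.

**Lemma 4.2.** *For $u>0$, we have $\mathbb P(\max_{t\le t_*}|\theta_t-\vartheta_t|^2>u)\le e^{C\tau}\sqrt N/u$.*

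*Proof.* Write $r_t=\theta_t-\vartheta_t$ and $d_t=\vartheta_t-\vartheta_{\underline t}$. The increment $d_t$ involves $n=(t-\underline t)B$ samples, and $\kappa n\le N^{-1/2}$. By (3.5) and $\kappa N\le K$,
$$\mathbb E|d_t|^2\le C(\kappa n)^2N+C\kappa^2nN^2\le C\sqrt N .$$
Let $\mathbb E_t$ be the conditional expectation given $\theta_0$ and the samples used before step $t$. We have $\theta_t-\vartheta_{\underline t}=r_t+d_t$ and $\kappa^2BN\le K\eta$. So (3.6) gives
$$\mathbb E_t|r_{t+1}|^2\le\big(|r_t|+C\eta|r_t+d_t|\big)^2+C\eta|r_t+d_t|^2\le(1+C'\eta)|r_t|^2+C'\eta|d_t|^2 .$$
Therefore
$$(1+C'\eta)^{-t}|r_t|^2-C'\eta\sum_{s<t}|d_s|^2$$
is a supermartingale that starts at zero. Stop it at the first $t$ with $|r_t|^2>u$, or at $t_*$ if this comes earlier. We obtain
$$u\,e^{-C'\tau}\,\mathbb P\Big(\max_{t\le t_*}|r_t|^2>u\Big)\le C\tau\sqrt N.\qquad∎$$

**Lemma 4.3.** *For each $t\le t_*$ there is an event $\mathcal E_t$, with $\mathbb P(\mathcal E_t^c)\le CN^{-K-3}$, on which $\Pi\vartheta_t$ is $\sigma$-concentrated with $\sigma=e^{C\tau}N^{-23/100}$.*

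*Proof.* We can write $\vartheta_t=\chi_k$, where $\chi_0=\theta_0$ and $\chi_j=\Phi(\chi_{j-1},Z_j)$. The blocks $Z_j$ are independent, and their number and sizes satisfy
$$k=\lceil t/b\rceil\le\tau\sqrt N\le N,\qquad n_j\le bB\le N^{K+1},\qquad\kappa\sum_jn_j=\eta t\le\tau .$$
Let $\mathcal E_t=\bigcap_j\{Z_j\in\mathcal G(\chi_{j-1})\}$. Its probability is controlled by Lemma 3.7(2). We also have
$$\sum_j\lambda(n_j)^2\le C\kappa^2N^{1/25}\Big(kN+\sum_jn_j\Big)\le C\tau N^{1/25-1/2}. \tag{4.1}$$

Let $F:\Theta_K\to\mathbb R$ be $1$-Lipschitz. Its range lies in an interval $\mathcal I$ of length $C\sqrt N$. Let $F_j(\chi)$ be the expectation of $F(\Pi\chi_k)$ when the process is started from $\chi_j=\chi$. Running two copies with the same blocks and using Lemma 3.7(1), we see that each $F_j$ is $\Lambda$-Lipschitz, where $\Lambda=e^{C\tau}$.

Condition on $\theta_0,Z_1,\dots,Z_{j-1}$, and set $H(Z)=F_j(\Phi(\chi_{j-1},Z))$. Then
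$$F_j(\chi_j)-F_{j-1}(\chi_{j-1})=H(Z_j)-\mathbb EH(Z_j).$$
On $\mathcal G(\chi_{j-1})$, the function $H$ is $\Lambda\lambda(n_j)$-Lipschitz. Extend this restriction to a function $\tilde H$ on all blocks, with the same Lipschitz constant and with values in $\mathcal I$. Then
$$|\mathbb E\tilde H-\mathbb EH|\le C\sqrt N\,N^{-K-4}\le N^{-2}.$$
The block $Z_j$ is a $K$-Lipschitz image of a standard Gaussian vector. Applying (F2) to $\tilde H$ therefore gives
$$\mathbb E\big[e^{s(H(Z_j)-\mathbb EH)}\mathbf 1\{Z_j\in\mathcal G(\chi_{j-1})\}\big]\le\exp\big(|s|N^{-2}+Cs^2\Lambda^2\lambda(n_j)^2\big).$$

Use this bound for $j=k,\dots,1$, and then apply (F1) to $F_0(\theta_0)$. By (4.1),
$$\mathbb E\big[e^{s(F(\Pi\vartheta_t)-\mathbb EF(\Pi\vartheta_t))}\mathbf 1_{\mathcal E_t}\big]\le\exp(|s|\sigma_0+s^2\sigma_0^2),\qquad\sigma_0=C\Lambda\sqrt\tau\,N^{-23/100}.$$
Markov's inequality with $s=\pm u/\sigma_0$ shows that a deviation larger than $(1+2u)\sigma_0$ has probability at most $2e^{-u^2}$ on $\mathcal E_t$. So Definition 2.2 holds with $\sigma=3\sigma_0$. ∎

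*Proof of Theorem 4.1.* Choose $c$ so small that the factors $e^{C\tau}$ in Lemmas 4.2 and 4.3 are at most $CN^{1/100}$.

By the equivariance of $G$, the law of $\Pi\vartheta_t$ is $\Gamma$-invariant. Apply Theorem 3.2 and Lemma 4.3 at each of the $t_*+1\le N^{K+1}$ times. Except with probability $CN^{-2}$,
$$\max_{t\le t_*}\mathfrak d_m(\Pi\vartheta_t)\le C_mN^{-22/100}\le\tfrac12N^{-1/5}.$$
Next apply Lemma 4.2 with $u=c_mN^{3/5}$, where $c_m$ is small. By (2.3), except with probability $C_mN^{-9/100}$,
$$\max_{t\le t_*}|\mathfrak d_m(\Pi\theta_t)-\mathfrak d_m(\Pi\vartheta_t)|\le\tfrac12N^{-1/5}.$$
These two estimates prove the theorem. ∎

### 4.2 Breakdown at Logarithmic Time

Let $\bar\theta_{t+1}=\bar\theta_t-\eta\bar G(\bar\theta_t)$, with $\bar\theta_0=\theta_0$, be gradient descent on the expected loss. Lemma 3.6, whose proof does not use (d3), gives
$$\mathbb E|\theta_{t+1}-\bar\theta_{t+1}|^2\le(1+C\eta)^2\,\mathbb E|\theta_t-\bar\theta_t|^2+C\eta^2N^2/B. \tag{4.2}$$

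**Theorem 4.4.** *There are constants $K,\eta,c_0,C_0>0$ and a two-layer network satisfying (a) and (d1)–(d3), with its first layer trained, for which the following holds with probability tending to one. No clipping occurs up to step $t=\lceil C_0\log N\rceil$, and at that step a fresh input $x$ satisfies*
$$\operatorname{tr}\big((W_1W_1^\top)^\circ D_1(x)^\circ\big)\le-c_0 .$$

*Proof.* We start all neurons near an unstable value of their preactivation variance. Let $\varphi(s)=\sin s+s/10$ and $\psi(q)=\mathbb E\varphi(\sqrt q\,\zeta)^2$. Then
$$\psi'(q)=e^{-2q}+\frac{2-q}{10}e^{-q/2}+\frac1{100},\qquad\psi''(q)=-2e^{-2q}+\frac{q-4}{20}e^{-q/2}.$$
We have $\psi''<0$ on $[0,4]$ and $\psi'(2)>0>\psi'(4)$. Thus $\psi'$ has a unique zero $q_-$ in $[0,4]$, and $2<q_-<4$. Since $\psi'(\infty)>0$, there is a next zero $q_+>4$.

Take $\sigma_{w,1}=\sigma_{w,2}=1$, $y=0$ and $x\sim\mathcal N(0,\Sigma)$, where
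$$\Sigma=\lambda(I+e_1e_1^\top),\qquad\lambda=q_-\frac N{N+1}\in[1,4].$$
We first study unclipped gradient descent on the expected loss. Let $w_i$ be the rows of $W_1$, and set $q_i=\langle w_i,\Sigma w_i\rangle$. Since $W_2$ is orthogonal, the expected loss is $\frac12\sum_i\psi(q_i)$. For a sufficiently small constant $\eta$, one step has the form
$$w_i\mapsto(I-\eta\psi'(q_i)\Sigma)w_i,\qquad q_i\mapsto q_i\big(1-\eta\beta\psi'(q_i)\big),$$
where $\beta\in[1,20]$ depends on the neuron and the step.

Because $|\psi'(q)|\le C(q_+-q)$ on $[0,q_+]$, the interval $(0,q_+)$ is preserved when $\eta$ is small. Within this interval, $q_i$ moves monotonically away from $q_-$. As long as $q_i\in[2,4]$, each step multiplies $|q_i-q_-|$ by at least $1+c\eta$.

Write $o_i=(O_1)_{i1}$. Initially
$$q_i-q_-=\frac{q_-}{N+1}(No_i^2-1).$$
The vector $(o_i)$ is uniform on the sphere. With probability tending to one, $\max_io_i^2\le N^{-1/2}$, at least $cN$ indices satisfy $No_i^2\le1/2$, and at least $cN$ indices satisfy $No_i^2\ge2$. After $t=\lceil C_0\log N\rceil$ steps, with $C_0$ large, the first group has $q_i\le2$ and the second has $q_i\ge4$.

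We next check that the weights stay bounded. At every step,
$$W_1=\operatorname{diag}(\alpha_i)\,O_1(I-e_1e_1^\top)+\operatorname{diag}(\alpha_i')\,O_1e_1e_1^\top .$$
Here $\alpha_i$ and $\alpha_i'$ are the products over the previous steps of $1-\eta\lambda\psi'(q_i)$ and $1-2\eta\lambda\psi'(q_i)$. We have $0<\alpha_i'\le\alpha_i^2$ and $\lambda\alpha_i^2(1-o_i^2)\le q_i<q_+$. Thus $\|W_1\|$ is bounded by an absolute constant. It also follows that
$$(W_1W_1^\top)_{ii}=q_i/\lambda-(\alpha_i'o_i)^2=q_i/q_-+o(1)$$
uniformly in $i$.

For a fresh input, $\mathbb E_xD_1(x)_{ii}=e^{-q_i/2}+1/10$. Hence, at step $t$,
$$\mathbb E_x\operatorname{tr}\big((W_1W_1^\top)^\circ D_1^\circ\big)=\frac1{2q_-N^2}\sum_{i,j}(q_i-q_j)(e^{-q_i/2}-e^{-q_j/2})+o(1).$$
Every term of the sum is nonpositive. The pairs taken from the two groups show that the right-hand side is at most $-3c_0$ for some $c_0>0$. The trace is $CN^{-1/2}$-Lipschitz in $x$. By (F2), it is at most $-2c_0$ with probability tending to one.

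Finally, we pass to SGD. Fix $K_0\ge3$ that exceeds the above bound on $\|W_1\|$ by at least one, and use it as the clipping radius. Take $B=N^p$ with a large integer $p$. By (4.2), $\max_{s\le t}|\theta_s-\bar\theta_s|\to0$ in probability. Then no clipping occurs, and the trace changes by $o(1)$. On this event the trajectory is the same for every radius $K\ge K_0$. We choose $K$ large enough that (d3) holds. ∎

The next example shows that the weights move macroscopically within the range of Theorem 4.1, and that their mutual freeness is lost at once.

**Example 4.5.** Take $L=2$, $K=4$, $\varphi=\tanh$, $\sigma_{w,\ell}=1$, $y=x\sim\mathcal N(0,I)$, $B=N^3$ and a small constant $\eta$. Train both layers. Set
$$a_0=\mathbb E\varphi'(\zeta),\qquad a_1=\mathbb E\,\zeta\varphi(\zeta)\varphi'(\zeta),\qquad a_2=\mathbb E\varphi(\zeta)^2,\qquad U=O_2^\top O_1^\top .$$
Since $O_1x$ is standard Gaussian, direct integration gives
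$$\bar G_2=O_2(a_2I-a_0U),\qquad\bar G_1=\Big(a_1I-a_0U-\mathbb E[\varphi'(\zeta)(\zeta^2-1)]\operatorname{diag}(U_{ii})\Big)O_1 .$$
The matrix $U$ is Haar orthogonal, so $\max_i|U_{ii}|\to0$ in probability. By (4.2), after one step and up to $o(1)$ in operator norm,
$$W_1=\big((1-\eta a_1)I+\eta a_0U\big)O_1,\qquad W_2=O_2\big((1-\eta a_2)I+\eta a_0U\big).$$
Consequently, in probability,
$$\operatorname{tr}\big((W_1W_1^\top)^\circ(W_2^\top W_2)^\circ\big)\to2\eta^2a_0^2(1-\eta a_1)(1-\eta a_2)\ne0 .$$

## 5 Application

Let $\mathcal S_N=\{\theta\in\Theta_K:\mathfrak d_{m_N}(\theta)\le N^{-1/5}\}$, where $m_N\to\infty$ sufficiently slowly. By Theorem 4.1, with probability tending to one, the whole trajectory up to time $c\log N$ lies in $\mathcal S_N$. In this section, $o(1)$ is uniform over $\theta\in\mathcal S_N$ and over the input.

### 5.1 Jacobian and Fisher Information Matrix

Set $J_\ell=\partial x^\ell/\partial x$ and $\hat q_\ell=|x^\ell|^2/N$. Following [6, 9], define
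$$H_1=\hat q_0I,\qquad H_{\ell+1}=\hat q_\ell I+W_{\ell+1}D_\ell H_\ell D_\ell W_{\ell+1}^\top .$$
Up to normalization, $H_L$ has the same nonzero eigenvalues as the conditional FIM. When discussing $H_\ell$ we assume $|x|\le K\sqrt N$, so that the $\hat q_\ell$ are bounded.

Both $W_\ell J_{\ell-1}J_{\ell-1}^\top W_\ell^\top$ and $H_\ell$ are bounded linear combinations of $\ell$-loops. Hence each of them is asymptotically free from $D_\ell$. These are the two freeness statements on which the applications in [6] rely, and they now hold along the trajectory and for all inputs.

More generally, let $U_1,\dots,U_{L-1}$ be independent Haar unitaries. A tilde will mean that each $D_\ell$ is replaced by $\tilde D_\ell=U_\ell D_\ell U_\ell^*$, while the trained weights and the $\hat q_\ell$ are kept.

**Proposition 5.1.** *For every continuous function $F$ on $[0,\infty)$,*
$$\operatorname{tr}F(JJ^\top)=\mathbb E_U\operatorname{tr}F(\tilde J\tilde J^*)+o(1),\qquad\operatorname{tr}F(H_L)=\mathbb E_U\operatorname{tr}F(\tilde H_L)+o(1).$$

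*Proof.* All the matrices are bounded, so it suffices to treat polynomials $F$. We show that $\operatorname{tr}w-\operatorname{tr}\tilde w\to0$ in probability for every composable word $w$ in the $W_\ell,W_\ell^\top,D_\ell$ that starts and ends at the same layer. We use induction on the number of indices $\ell$ for which $D_\ell$ occurs in $w$. If there is none, then $w=\tilde w$.

Otherwise, rotate $w$ cyclically into the form $A_1D_\ell\cdots A_kD_\ell$, where the $A_s$ are bounded multiples of $\ell$-loops. By asymptotic freeness, $\operatorname{tr}w$ equals, up to $o(1)$, a universal polynomial in the moments of $D_\ell$ and the traces of products of the $A_s$. Apply (F4) conditionally on the unitaries other than $U_\ell$. It shows that $\operatorname{tr}\tilde w$ is asymptotically the same polynomial, with $\tilde A_s$ in place of $A_s$. Products of the $A_s$ do not contain $D_\ell$, so the induction hypothesis applies to them. ∎

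In particular, the limiting Jacobian spectrum of a trained network depends on the input only through the $L-1$ distributions $\mu_{D_\ell(x)}$.

### 5.2 Dynamical Isometry

Set
$$\gamma=|\det(W_L\cdots W_1)|^{2/N},\qquad\nu=\delta_\gamma\boxtimes\mu_{D_1^2}\boxtimes\dots\boxtimes\mu_{D_{L-1}^2}.$$
At orthogonal initialization, $\nu$ approximates $\mu_{JJ^\top}$ [6, 18]. Trained weights are correlated, and one might hope that the correlations make the spectrum narrower than $\nu$. The next theorem rules this out. Write $\log_+s=\max(\log s,0)$.

**Theorem 5.2.** *For every $a>0$,*
$$\int\log_+(s/a)\,\mu_{JJ^\top}(ds)\ge\int\log_+(s/a)\,\nu(ds)-o(1). \tag{5.1}$$
*If $J$ is invertible, then $\log s$ has the same mean under both measures, and (5.1) also holds with $\log_+(a/s)$ in place of $\log_+(s/a)$.*

*In particular, fix $0<\alpha\le\beta$. If the spectrum of $JJ^\top$ lies in $[\alpha,\beta]$, then $\nu$ gives mass $1-o(1)$ to every fixed neighborhood of $[\alpha,\beta]$.*

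*Proof.* If $\gamma=0$, then (5.1) is trivial. Otherwise take polar decompositions
$$Q_\ell:=W_\ell\cdots W_1=c_\ell V_\ell e^{S_\ell},$$
where $c_\ell>0$, $V_\ell$ is orthogonal, and $S_\ell$ is symmetric and traceless. Then $c_L^2=\gamma$ and
$$\tilde J=Q_L\,(Q_{L-1}^{-1}\tilde D_{L-1}Q_{L-1})\cdots(Q_1^{-1}\tilde D_1Q_1).$$
For $\omega\in\mathbb C$, define
$$Y(\omega)=c_Le^{\omega S_L}\,\big(e^{-\omega S_{L-1}}\tilde D_{L-1}e^{\omega S_{L-1}}\big)\cdots\big(e^{-\omega S_1}\tilde D_1e^{\omega S_1}\big).$$
By Haar invariance, the singular values of $Y(1)$ and of $\tilde J$ have the same law.

Let $\varrho\ge0$ be smooth with compact support in $(0,\infty)$, and set
$$F(s)=\int\log_+(s/a)\varrho(a)\,da,\qquad\phi(\omega)=\mathbb E_U\operatorname{tr}F\big(Y(\omega)Y(\omega)^*\big).$$
Both functions are smooth. We prove that $\phi(1)\ge\phi(0)$ in three steps.

Firstly, $\phi$ is subharmonic. Indeed,
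$$N\operatorname{tr}\log_+(YY^*/a)=\max_{0\le k\le N}\big(2\log\|{\textstyle\bigwedge^k}Y\|-k\log a\big),$$
and the logarithm of the norm of a holomorphic matrix function is subharmonic.

Secondly, $\phi$ depends only on $\operatorname{Re}\omega$. For $\ell<L$, the unitary $e^{i(\operatorname{Im}\omega)S_\ell}$ can be absorbed into $U_\ell$. For $\ell=L$, it does not change the singular values. Being subharmonic, $\phi$ is therefore convex on $\mathbb R$.

Thirdly, $\phi'(0)=0$. Regard $\phi'(0)$ as a function of arbitrary Hermitian matrices $S_1,\dots,S_L$. It is real-linear, and by Haar invariance it is unchanged when all $S_\ell$ are conjugated by the same unitary. So it is a linear combination of the traces $\operatorname{tr}S_\ell$, which vanish in our case.

Thus $\phi(1)\ge\phi(0)$. Letting $\varrho$ tend to a point mass, we obtain for each $N$
$$\mathbb E_U\operatorname{tr}\log_+(\tilde J\tilde J^*/a)\ge\mathbb E_U\operatorname{tr}\log_+\big(Y(0)Y(0)^*/a\big).$$
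Since $Y(0)=\sqrt\gamma\,\tilde D_{L-1}\cdots\tilde D_1$, the right-hand side equals $\int\log_+(s/a)\,\nu(ds)+o(1)$ by (F4). Proposition 5.1 now gives (5.1).

Suppose that $J$ is invertible. By the multiplicativity of the ordinary determinant and of the Fuglede–Kadison determinant [8], the mean of $\log s$ under both measures is $\log\gamma+\sum_\ell\operatorname{tr}\log D_\ell^2$. The identity $\log_+(a/s)=\log_+(s/a)-\log(s/a)$ then gives the second inequality. For the last assertion, take $a=\beta$ in the first inequality and $a=\alpha$ in the second. ∎

Thus, up to time $c\log N$, SGD can make the bulk of the logarithmic spectrum narrower than it was at orthogonal initialization only by changing the distributions $\mu_{D_\ell}$.

## 6 Discussion

The two kinds of freeness established in [6] behave differently under training. Freeness among the weights comes from their independence, and it can be lost in one step. Freeness of the activation Jacobians comes from the fact that the hidden units of a layer are statistically indistinguishable. It persists until training amplifies the polynomially small differences between them, which takes time at least of order $\log N$.

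The proof of Theorem 4.1 uses (d1) only through $\Gamma$-invariance and (F1). It therefore applies to any initialization in $\Theta_K$ with these two properties. Theorem 3.2 and Corollary 3.3 involve neither the activation nor the data, and the arguments of Section 5 need only a vanishing freeness defect and a Lipschitz activation.

The stability estimates are more restrictive. They use the oddness of $\varphi$, the symmetry of the data, fresh samples, and a fixed depth. So Theorem 4.1 does not cover ReLU networks or repeated passes over a data set. For plain SGD it applies only while the weights remain bounded, and we do not estimate that exit time. We have not optimized the exponent $1/5$, and we determine the order of the lifetime of freeness but not its constant. After the hidden units have specialized, freeness over the diagonal [2] is a natural candidate to replace ordinary freeness. We leave this as an open question.
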